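# Joint constraints on the in-stratum distributions in judgment post-stratification

Claude

*Autonomous unpublished manuscript*

**Abstract** Frey and Ozturk (2011) determined the values that the in-stratum cumulative distribution functions (CDFs) in ranked-set sampling and judgment post-stratification can take at a single point. We determine which families of entire CDFs can occur, for every set size $m\ge2$ and with no assumption on the ranking or the parent distribution. These families form a convex set. The set is unchanged if the units being ranked are exchangeable and conditionally positively correlated rather than independent. At finitely many points, we obtain an exact semidefinite description, all extreme points, and a complete and irredundant list of constraints. For $m\ge3$, no bounded number of points is enough. Projecting the estimator of Frey and Ozturk onto the possible families never increases its total integrated squared error for the in-stratum CDFs. The risk falls strictly if the parent is continuous, the sample size exceeds $m$, and the design allows every stratum to be sampled.

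**Keywords** Convexity · Exchangeability · Imperfect rankings · Ranked-set sampling · Secondary polytope

## 1 Introduction

Ranked-set sampling (RSS), due to McIntyre (1952), uses cheap comparisons to make expensive measurements more informative. Units are drawn in sets of size $m$, each set is ranked by judgment, and the unit with a prescribed rank is measured. In judgment post-stratification (JPS), due to MacEachern et al. (2004), the measured units form a simple random sample, and each is ranked against $m-1$ further units. Under either design, the ranks divide the population into $m$ strata whose distributions depend on the unknown quality of the ranking.

Much of the literature gains efficiency by restricting these distributions. Ozturk (2007) and Wang et al. (2008) assumed that they are stochastically ordered, and Dümbgen and Zamanzade (2020) compared CDF estimators under perfect ranking. Frey and Ozturk (2011) showed that some restrictions hold for every ranking. If the overall CDF equals $r$ at a point $t$, then the in-stratum CDFs satisfy

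$$\sum_{i\in I}F_i(t)\le g_{|I|}(r)\quad\text{for all } I\subseteq\{1,\dots,m\},\qquad g_k(r)\equiv E\min\{k,\mathrm{Bin}(m,r)\}.\tag{1}$$

They proved that (1) is also sufficient at that point, found the vertices for fixed $r$, and showed that the union over $r$ is convex. Their theorems treat one point at a time. A single ranking must account for all points together, and we show that their estimator can return curves that no ranking produces.

Related questions arise in auction theory, with ranks as goods and units as bidders. The theorem of Border (1991) settles the case $m=2$, where it suffices to impose (1) on all Borel sets in place of half-lines. For a fixed, finitely supported distribution of bidders, Cai et al. (2012) showed that all feasible allocation probabilities come from mixtures of score-maximizing rules. Gopalan et al. (2015) found computational obstacles to extending Border's theorem. We use the separation and compactness arguments of this literature. In RSS and JPS, however, the parent is unknown and enters the constraints nonlinearly, so results for a fixed parent do not give the convexity that estimation needs.

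In this paper, we extend all three theorems of Frey and Ozturk to the joint behavior of the CDFs, and we weaken their assumption of independence. The main step is an inequality showing that conditional positive correlation within sets can never enlarge the collection of possible strata. We prove this inequality, the characterization, and the geometric results in Sect. 2. In Sect. 3, we use them to construct a dominating estimator. Section 4 contains a numerical example, and Sect. 5 contains conclusions.

## 2 The constraints

Throughout, $m\ge2$. A *ranking* of a set $(X_1,\dots,X_m)$ is a random permutation $\pi$, which may depend in any way on the values and on other information. Let $P_i$ be the distribution of $X_{\pi(i)}$, with CDF $F_i$. If the units have a common distribution, it must be $\bar P\equiv m^{-1}\sum_iP_i$. We call $(P_1,\dots,P_m)$ *attainable* if it comes from some ranking of independent and identically distributed (i.i.d.) units. We write $\mathcal K$ for the set of attainable families.

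Fix a partition of the line into nonempty Borel cells $C_1,\dots,C_d$, where $d\ge2$. A *table* is a nonnegative $m\times d$ matrix $Q=(q_{ia})$ with unit row sums, and $\mathbf p$ denotes its average row. The table of a family has entries $q_{ia}=P_i(C_a)$. Let $K$ be the set of tables of attainable families, and let $K_{\mathbf p}$ consist of those with average row $\mathbf p$.

A *word* $y\in\{1,\dots,d\}^m$ records the cell of each ranked unit. Its *count vector* gives the number of times each cell occurs, and $Q_y$ is the table with ones in positions $(i,y_i)$. For a real $m\times d$ *score matrix* $\theta$, write $\langle\theta,Q\rangle=\sum_{i,a}\theta_{ia}q_{ia}$ and define

$$w_\theta(y)\equiv\max_{\pi\in S_m}\sum_{i=1}^m\theta_{i,y_{\pi(i)}},\qquad h_\theta(\mathbf p)\equiv\sum_y p_{y_1}\cdots p_{y_m}\,w_\theta(y).$$

A word is *optimal* if $\langle\theta,Q_y\rangle=w_\theta(y)$. The matrix $\theta$ is *generic* if each count vector has exactly one optimal word. This holds outside finitely many hyperplanes. For $\xi\in\mathbb R^d$, we write $\xi(A)=\sum_{a\in A}\xi_a$.

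We begin with a lemma on how $w_\theta$ depends on two of its arguments. The link between exchange inequalities and decompositions of this kind is known in discrete convexity (Hirai and Murota 2004). Dughmi et al. (2011) and Dughmi (2011) used a similar block structure to prove concavity of expected matroid ranks.

**Lemma 1** *Fix $\theta$ and $z\in\{1,\dots,d\}^{m-2}$, and set $W(a,b)=w_\theta(a,b,z)$. There are real numbers $\alpha_a$ and nonnegative numbers $\gamma_A$, $A\subseteq\{1,\dots,d\}$, such that*

$$W(a,b)=\alpha_a+\alpha_b-\sum_A\gamma_A1_A(a)1_A(b).\tag{2}$$

*If $\theta$ is generic, then $\sum_A\gamma_A\xi(A)^2>0$ for every nonzero $\xi$ whose entries sum to zero.*

*Proof* We first show that for any cells $a,b,c,e$, not necessarily distinct,

$$W(a,b)+W(c,e)\le\max\{W(a,c)+W(b,e),\ W(a,e)+W(b,c)\}.\tag{3}$$

Take $m-2$ units in the cells listed by $z$, and four extra units in cells $a,b,c,e$. Superimpose two matchings of ranks to units that achieve $W(a,b)$ and $W(c,e)$. The extra units have degree one in the resulting multigraph, and all other vertices have degree two. The alternating path from the extra unit $a$ enters ranks by the first matching and units by the second. It therefore ends at the extra unit $c$ or $e$. Exchanging the matchings along this path preserves their total score and proves (3).

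Set

$$R(a,b)=W(a,d)+W(b,d)-W(a,b)-W(d,d).$$

Taking $c=e=d$ in (3) gives $R\ge0$. Taking only $e=d$ gives $R(a,b)\ge\min\{R(a,c),R(b,c)\}$. For each $t>0$, the relation $R(a,b)\ge t$ is thus symmetric and transitive, so it is an equivalence relation on a subset of the cells. Let $\gamma_A$ be the Lebesgue measure of the set of $t>0$ for which $A$ is one of its classes. Then $R(a,b)=\sum_A\gamma_A1_A(a)1_A(b)$. This is (2) with $\alpha_a=W(a,d)-W(d,d)/2$.

Now let $\theta$ be generic and $a\ne b$. Apply the exchange above to matchings that achieve $W(a,a)$ and $W(b,b)$. It yields two words with the counts of $(a,b,z)$, and it preserves the pair of letters at each rank. If $2W(a,b)=W(a,a)+W(b,b)$, then both new words are optimal and hence equal. The old words would then be equal too, although their counts differ. Therefore

$$R(a,a)+R(b,b)-2R(a,b)=2W(a,b)-W(a,a)-W(b,b)>0.\tag{4}$$

Since $R(\cdot,d)=0$, it follows that $R(a,a)>0$ for $a\ne d$.

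Given $\xi$, choose $a\ne d$ to maximize $R(a,a)$ subject to $\xi_a\ne0$. Let $A$ be the class of $a$ at level $t=R(a,a)$. The relation is the same at slightly smaller levels, so $\gamma_A>0$. By (4), every other $b\in A$ has $R(b,b)>R(a,a)$, so $\xi_b=0$. Thus $\xi(A)=\xi_a\ne0$. □

We call an exchangeable set *conditionally positively correlated* if, for every Borel set $B$,

$$\operatorname{Cov}\{1_B(X_1),1_B(X_2)\mid X_3,\dots,X_m\}\ge0\quad\text{almost surely}.\tag{5}$$

When $m=2$, there is no conditioning. If the units are i.i.d. given a latent variable $V$, then (5) holds, because the covariance is the conditional variance of $P(X_1\in B\mid V)$. This covers i.i.d. sets. It also covers sets drawn independently within a randomly chosen site, a form of the nonrandom selection considered by Ridout and Cobby (1987).

**Theorem 1** *Suppose that the set is exchangeable and satisfies (5). Then, for every ranking, partition, and score matrix,*

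$$\langle\theta,Q\rangle\le h_\theta(\mathbf p).\tag{6}$$

*Proof* Let $Z_j$ be the index of the cell containing $X_j$. Then $\langle\theta,Q\rangle\le Ew_\theta(Z_1,\dots,Z_m)$. Let $Z_1',\dots,Z_m'$ be i.i.d. with distribution $\mathbf p$, independent of the set. Using independent coins, put $Y_j=Z_j$ with probability $\tau$ and $Y_j=Z_j'$ otherwise. Define $\phi(\tau)=Ew_\theta(Y_1,\dots,Y_m)$. Since $\phi(0)=h_\theta(\mathbf p)$, it suffices to show that $\phi(1)\le\phi(0)$.

The expectation is affine in the success probability of each coin. Replacing just one $Z_j'$ by $Z_j$ leaves an i.i.d. vector, so $\phi'(0)=0$. By exchangeability,

$$\frac{\phi''(\tau)}{m(m-1)}=E\{W(Z_1,Z_2)-W(Z_1',Z_2)-W(Z_1,Z_2')+W(Z_1',Z_2')\},$$

where $W$ is formed with $z=(Y_3,\dots,Y_m)$. Substituting (2) and averaging over $Z_1'$ and $Z_2'$ turns the right side into

$$-\sum_AE\big[\gamma_A(z)\{1_A(Z_1)-\mathbf p(A)\}\{1_A(Z_2)-\mathbf p(A)\}\big].$$

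Given $X_3,\dots,X_m$, the vector $z$ is independent of $(Z_1,Z_2)$. The conditional mean of the product of the two terms in braces is

$$\operatorname{Cov}\{1_A(Z_1),1_A(Z_2)\mid X_3,\dots,X_m\}+\{P(Z_1\in A\mid X_3,\dots,X_m)-\mathbf p(A)\}^2,$$

which is nonnegative. Hence $\phi''\le0$ on $[0,1]$, and $\phi(1)\le\phi(0)$. □

Take $C_1=B$, and let $\theta_{ia}$ be 1 when $i\in I$ and $a=1$, and 0 otherwise. Then (6) becomes

$$\sum_{i\in I}P_i(B)\le g_{|I|}(\bar P(B)).\tag{7}$$

For half-lines, this is (1). For $|I|=m-1$, it says that $P_j(B)\ge\bar P(B)^m$ for the omitted index $j$.

The conditioning in (5) cannot be dropped. A set distributed uniformly on $\{000,011,101,110\}$ is pairwise independent, but its minimum is always 0, whereas (1) allows probability at most $7/8$. The structure in Lemma 1 also matters, because the comparison in the proof fails for general concave functions of the counts $\nu$. With $m=2$, the mean of $-|\nu_2-\nu_3|$ is $-1/2$ under an equal mixture of the parents $(1,0,0)$ and $(0,\frac12,\frac12)$, but it is $-3/4$ under i.i.d. sampling from their average.

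Our main theorem says that the constraints (6) describe the possible strata completely, with or without independence.

**Theorem 2** *A table belongs to $K$ if and only if it satisfies (6) for all $\theta$. Moreover, for arbitrary distributions $P_1,\dots,P_m$ on the line, the following are equivalent.*

*(a) The family is attainable.*

*(b) The family comes from ranking an exchangeable set that satisfies (5).*

*(c) The constraints (6) hold for every partition of the form $(-\infty,t_1],(t_1,t_2],\dots,(t_{d-1},\infty)$.*

*Proof* For a count vector $\nu$, let $M_\nu(\mathbf p)$ be its multinomial probability. Let $T_\nu$ be the convex hull of the tables $Q_y$ over words with counts $\nu$. Conditional on the counts, any ranking has a table in $T_\nu$. Conversely, a ranker who sees the cells can choose among these words with any desired probabilities. Therefore

$$K_{\mathbf p}=\sum_\nu M_\nu(\mathbf p)T_\nu.\tag{8}$$

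This Minkowski sum is a polytope, and the maximum of $\langle\theta,\cdot\rangle$ on it is $h_\theta(\mathbf p)$. The first assertion follows by separation.

Clearly (a) implies (b), and Theorem 1 shows that (b) implies (c). Assume (c). A ranking of i.i.d. units from $\bar P$ is described by the functions $\rho_\sigma(\mathbf x)=P(\pi=\sigma\mid\mathbf X=\mathbf x)$, $\sigma\in S_m$. These may be any nonnegative measurable functions that sum to one. Such rules form a closed, bounded, convex subset of $L^2(\bar P^m)^{m!}$, and this subset is weakly sequentially compact.

Enumerate the rationals. By the first assertion, for each $k$ there is a rule such that

$$\sum_\sigma\int\rho_\sigma(\mathbf x)1\{x_{\sigma(i)}\le t\}\,d\bar P^m(\mathbf x)=F_i(t),\qquad i=1,\dots,m,$$

at the first $k$ rationals $t$. A weak subsequential limit of these rules satisfies the equations at every rational. By right continuity, its in-stratum CDFs are $F_1,\dots,F_m$. □

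We next determine which constraints are needed. Call $\theta$ *additive* if $\theta_{ia}=v_i+u_a$, in which case (6) is an identity. For $u\in\mathbb R^d$, let

$$G_\theta(u)=\{(i,a):\theta_{ia}-u_a=\max_b(\theta_{ib}-u_b)\}.$$

Identify the pairs $(i,a)$ with the vertices of the product of simplices $\Delta_{m-1}\times\Delta_{d-1}$. The maximal sets $G_\theta(u)$ are the vertex sets of the pieces of the *regular subdivision* induced by $\theta$.

We use the following facts (Gelfand et al. 1994, Chap. 7). The classes of matrices that induce the same subdivision are the relative interiors of the cones of a complete polyhedral fan, the *secondary fan*. Its full-dimensional cones correspond to the regular triangulations. Its rays, modulo additive matrices, correspond to the coarsest nontrivial regular subdivisions.

Let $\Theta_{m,d}$ contain one generator of each ray. This finite list does not depend on the parent. For generic $\theta$, let $y_\theta(\nu)$ be the optimal word with counts $\nu$, and define

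$$V_\theta(\mathbf p)\equiv\sum_\nu M_\nu(\mathbf p)Q_{y_\theta(\nu)}.$$

**Theorem 3** *Suppose that all $p_a>0$. Then $K_{\mathbf p}$ has dimension $(m-1)(d-1)$, and its normal fan is the secondary fan. Its vertices are the tables $V_\theta(\mathbf p)$, one for each regular triangulation. Its facets are given by (6), one for each $\theta\in\Theta_{m,d}$. These finitely many constraints imply all the others, even if some $p_a$ vanish.*

The combinatorial step in the proof has known counterparts in Ardila and Develin (2009) and Galashin et al. (2018, Sect. 4). We give a direct argument.

*Proof* Let $G$ be a set of pairs that meets every row. Say that a word $y$ lies in $G$ if $(i,y_i)\in G$ for all $i$. We claim that $G$ is contained in some $G_\theta(u)$ exactly when every word in $G$ is optimal.

A word in $G_\theta(u)$ maximizes $\sum_i(\theta_{i,y_i}-u_{y_i})$. It is optimal because $\sum_iu_{y_i}$ depends only on the counts. For the converse, we must solve

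$$u_a-u_b\le\theta_{ia}-\theta_{ib}\qquad\text{for all }(i,a)\in G\text{ and all }b.$$

A system of difference inequalities is solvable unless it has a negative cycle. Here such a cycle is a sequence $(i_1,a_1),\dots,(i_k,a_k)$ in $G$ with

$$\sum_{s=1}^k(\theta_{i_s,a_s}-\theta_{i_s,a_{s+1}})<0,\qquad a_{k+1}=a_1.$$

Take a shortest one. If $i_s=i_t$ with $s<t$, then the terms $s+1,\dots,t$ and the remaining terms form two shorter cycles with the same total, and one of them is negative. The rows $i_s$ are therefore distinct, and the cycle extends to a word in $G$. Replacing each $a_s$ by $a_{s+1}$ raises the score of this word without changing its counts. This proves the claim.

Applied also to single words, the claim shows that the subdivision and the collection of optimal words determine each other. All weights in (8) are positive, so two score matrices are maximized on the same face of $K_{\mathbf p}$ exactly when they are maximized on the same face of each $T_\nu$. This happens exactly when they have the same optimal words. The two fans therefore coincide, which gives the vertices and facets.

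Taking $G$ to be the set of all pairs shows that only additive matrices are constant on $K_{\mathbf p}$. Thus the affine hull of $K_{\mathbf p}$ is specified by the row and column sums alone, which gives the dimension.

Finally, $\theta\mapsto h_\theta(\mathbf p)$ is linear on each closed cone of the fan when $\mathbf p$ is positive, and by continuity for every $\mathbf p$. Each cone is generated by additive matrices and members of $\Theta_{m,d}$. This proves the last assertion. □

When $d=2$, a generic matrix simply orders the ranks by $\theta_{i1}-\theta_{i2}$. The vertices are then the $m!$ permutations of the order-statistic CDF values, as found by Frey and Ozturk.

We now let the parent vary. For a probability mass function $\mu$ on words, let $\bar\mu$ be its average over all permutations of the $m$ positions. Part (b) below removes the nonlinear dependence on the parent. It is in the spirit of the extension of Jensen's inequality by Lasserre (2009).

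**Theorem 4** *(a) The sets $\mathcal K$ and $K$ are convex.*

*(b) A table $Q$ belongs to $K$ if and only if $Q=\sum_y\mu(y)Q_y$ for a probability mass function $\mu$ such that*

$$\big(\bar\mu(a,b,z)\big)_{a,b=1}^d\ \text{ is positive semidefinite for every } z\in\{1,\dots,d\}^{m-2}.\tag{9}$$

*(c) The extreme points of $K$ are exactly the tables $V_\theta(\mathbf p)$, where $\theta$ is generic and $\mathbf p$ is any probability vector.*

*Proof* (a) Given two attainable families, toss a coin to decide which parent and ranking to use for the whole set. The resulting strata are a convex combination of the two families. The units are i.i.d. given the coin, so Theorem 2 shows that this combination is attainable. The set $K$ is a linear image of $\mathcal K$.

(b) If $Q\in K$, let $\mu$ be the distribution of the ranked word. Then $\bar\mu(y)=\prod_jp_{y_j}$, so each matrix in (9) is a nonnegative multiple of $\mathbf p\mathbf p^{\mathsf T}$.

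Conversely, draw a word from $\mu$, replace each letter $a$ by a fixed point of $C_a$, and shuffle the positions uniformly. This gives an exchangeable set, and the ranking that undoes the shuffle has table $Q$. Given the last $m-2$ units, the cells of the first two have a positive semidefinite probability matrix $S$. The Cauchy–Schwarz inequality gives

$$(1_A^{\mathsf T}S\mathbf 1)^2\le(1_A^{\mathsf T}S1_A)(\mathbf 1^{\mathsf T}S\mathbf 1)=1_A^{\mathsf T}S1_A.$$

This is (5), so $Q\in K$ by Theorem 2.

(c) Let $\theta$ be generic. By Lemma 1, the second derivative of $h_\theta$ in a nonzero direction $\xi$ with zero sum is

$$-m(m-1)\,E\sum_A\gamma_A(z)\xi(A)^2<0,$$

where $z$ has i.i.d. entries with distribution $\mathbf p$. Thus $h_\theta$ is strictly concave on the simplex.

Suppose that $V_\theta(\mathbf p)$ is the midpoint of $Q',Q''\in K$, with average rows $\mathbf p',\mathbf p''$. By (6), $h_\theta(\mathbf p)\le\{h_\theta(\mathbf p')+h_\theta(\mathbf p'')\}/2$, which forces $\mathbf p'=\mathbf p''=\mathbf p$. By (8), $V_\theta(\mathbf p)$ is the only maximizer of $\langle\theta,\cdot\rangle$ on $K_{\mathbf p}$. Hence $Q'=Q''=V_\theta(\mathbf p)$.

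Conversely, an extreme point of $K$ is a vertex of some $K_{\mathbf p}$. Its normal cone has nonempty interior and so contains a generic matrix. □

For $m=2$, Border's theorem shows that partitions into two Borel cells are enough to test attainability. Our next result shows that no number of cells has this property when $m\ge3$.

**Theorem 5** *Let $m\ge3$ and $d\ge3$. There is a family supported on $d$ points that is not attainable, although it satisfies (6) for every Borel partition with fewer than $d$ cells.*

*Proof* Use the support $\{1,\dots,d\}$, one cell for each point, and any positive $\mathbf p$. Set $\theta_{1a}=\lfloor a/2\rfloor$, $\theta_{2a}=\lfloor(a-1)/2\rfloor$, and $\theta_{ia}=0$ for $i\ge3$. Let $H$ be the face of $K_{\mathbf p}$ on which $\theta$ is maximized. We show that any score matrix $\eta$ that is constant on $H$ is a multiple of $\theta$ plus an additive matrix.

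Suppose that $\theta_{ia}-\theta_{ib}=\theta_{ja}-\theta_{jb}$, where $i\ne j$ and $a\ne b$. Choose $u$ with $u_a-u_b$ equal to this common value and with its other entries very large. Then $G_\theta(u)$ contains two words that differ only by exchanging $a$ and $b$ in positions $i$ and $j$. Both are optimal, so (8) gives $\eta_{ia}-\eta_{ib}=\eta_{ja}-\eta_{jb}$.

Subtract an additive matrix so that row 3 and column 1 of $\eta$ vanish. Comparing each row with row 3 shows that all rows beyond the second vanish. It also shows that from column $a$ to column $a+1$, only row 1 can change when $a$ is odd, and only row 2 when $a$ is even. Call the change $\delta_a$. Comparing rows 1 and 2 in columns $a$ and $a+2$ gives $\delta_a=\delta_{a+1}$. Hence $\eta=\delta_1\theta$.

Take $Q_0$ in the relative interior of $H$. A partition with fewer than $d$ cells merges two support points. By Theorem 3, the constraints from all such partitions reduce to finitely many inequalities (6), each with a nonadditive $m\times d$ matrix $\eta$ that has two equal columns. If one of them were tight at $Q_0$, then $\eta$ would be constant on $H$. Two columns of $\theta$ would then differ by a constant vector, which is false. All these inequalities are therefore strict at $Q_0$.

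The entries of $Q_0$ are positive by (7). Since $\theta$ is not additive, there is a matrix $D$ with zero row and column sums and $\langle\theta,D\rangle>0$. For small $\varepsilon>0$, the table $Q_0+\varepsilon D$ satisfies all the coarser constraints but violates (6) for $\theta$. □

## 3 The jointly restricted CDF estimator

Suppose that there are $N$ measurements, of which $n_i$ have rank $i$. Given the ranks, the measurements are independent, and those with rank $i$ have distribution $P_i$. The ranks are fixed under RSS and are i.i.d. uniform under JPS.

At each $t$, the estimator of Frey and Ozturk maximizes the product of the $m$ binomial likelihoods subject to (1). If empty strata make the maximizer nonunique, we take any version that depends on $t$ only through the binomial counts. We measure error by

$$L(\mathbf G,\mathbf F)\equiv\sum_{i=1}^m\int\{G_i(t)-F_i(t)\}^2\,d\omega(t),$$

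where $\omega$ is a fixed finite measure that gives positive mass to every nonempty open interval.

Let $x_1<\dots<x_d$ be the distinct data values, and let $J_a=[x_a,x_{a+1})$. A *step estimate* is a vector of functions that equal 0 below $x_1$, equal 1 from $x_d$ on, and are constant on each $J_a$. The estimator of Frey and Ozturk has this form. Given a step estimate $\hat{\mathbf F}$, let $\tilde{\mathbf F}$ minimize $L(\hat{\mathbf F},\cdot)$ over attainable families supported on the data. By Theorem 4, these families form a compact convex set. Thus $\tilde{\mathbf F}$ exists, is unique, and solves a least-squares problem with the semidefinite constraints (9).

**Theorem 6** *(a) For every sample, step estimate $\hat{\mathbf F}$, and family $\mathbf F\in\mathcal K$,*

$$L(\tilde{\mathbf F},\mathbf F)\le L(\hat{\mathbf F},\mathbf F)-L(\hat{\mathbf F},\tilde{\mathbf F}).\tag{10}$$

*(b) Let $\hat{\mathbf F}$ be the estimator of Frey and Ozturk. Suppose that $N>m$ and that the design is either JPS or RSS with all $n_i\ge1$. If the true family $\mathbf F\in\mathcal K$ has a continuous parent, then $EL(\tilde{\mathbf F},\mathbf F)<EL(\hat{\mathbf F},\mathbf F)$.*

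*Proof* (a) The case $d=1$ is trivial. Otherwise, realize $\mathbf F$ by ranking i.i.d. units. Independently for each unit, draw $U_a$ from the normalized restriction of $\omega$ to $J_a$ for $1\le a<d$, and put $U_0=-\infty$ and $U_d=\infty$. Round the unit to $x_a$ if it lies in $(U_{a-1},U_a]$, and keep the original ranking.

The rounded units are i.i.d., so their strata $\mathbf F^\circ$ are attainable and supported on the data. On $J_a$, the function $F_i^\circ$ equals the $\omega$-average of $F_i$. Consequently,

$$L(\mathbf G,\mathbf F)=L(\mathbf G,\mathbf F^\circ)+L(\mathbf F^\circ,\mathbf F)$$

for every step estimate $\mathbf G$. The projection inequality for closed convex sets gives (10) with $\mathbf F^\circ$ in place of $\mathbf F$. Adding $L(\mathbf F^\circ,\mathbf F)$ to both sides proves (a).

(b) By (a), it suffices to show that $\hat{\mathbf F}\notin\mathcal K$ with positive probability. Consider samples with no ties and no empty strata in which the smallest and largest values have the same rank $i$. Such samples have positive probability. Indeed, the line can be divided into three intervals of positive $\bar P$-mass, and by (7), every $P_j$ gives positive mass to each of them.

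On $J_1$, the likelihood for a vector $\mathbf f$ of CDF values is proportional to

$$\ell(\mathbf f)=f_i(1-f_i)^{n_i-1}\prod_{j\ne i}(1-f_j)^{n_j}.$$

Its logarithm is strictly concave, so it has a unique maximizer $\mathbf f^*$ on the convex set defined by (1). The maximum is positive, so the average $r$ of the entries of $\mathbf f^*$ lies in $(0,1)$, and every $f_j^*\ge r^m>0$. Lowering $f_j^*$ for some $j\ne i$ would increase $\ell$. Some constraint with a proper nonempty index set $I$ must therefore be tight:

$$\sum_{j\in I}f_j^*=g_k(r),\qquad k=|I|.$$

On $J_{d-1}$, the likelihood is proportional to $\ell(\mathbf 1-\mathbf f)$. The feasible set is invariant under $\mathbf f\mapsto\mathbf 1-\mathbf f$, which merely exchanges the two cells. Hence the estimate on $J_{d-1}$ is $\mathbf 1-\mathbf f^*$.

If $\hat{\mathbf F}$ were attainable, then stratum $j$ would give mass $2f_j^*$ to $B=\{x_1,x_d\}$. We would have $2r\le1$, and (7) would give $2g_k(r)\le g_k(2r)$. This is impossible, because $g_k(0)=0$ and

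$$g_k''(s)=-m(m-1)\binom{m-2}{k-1}s^{k-1}(1-s)^{m-k-1}<0\qquad(0<s<1).$$

This proves (b). □

For the designs in part (b), the pointwise estimator is thus inadmissible under the loss $L$. By Theorem 2, the improvement also applies when the sets are exchangeable and satisfy (5).

## 4 An example

The new constraints can matter at just two points, even for stochastically ordered strata. Take $s<t$ and the cells $(-\infty,s]$, $(s,t]$, and $(t,\infty)$. Let $\theta_{11}=1$ and $\theta_{m2}=-1$, with all other scores zero.

If some unit lies in the first cell, the best score is 1, except that it is 0 when all the other units lie in the second cell. If no unit lies in the first cell, the best score is 0, except that it is $-1$ when all units lie in the second cell. Thus (6) reads

$$F_1(s)-\{F_m(t)-F_m(s)\}\le1-(1-p_1)^m-mp_1p_2^{m-1}-p_2^m.\tag{11}$$

Now let $m=3$, and consider the values in Table 1, for which $\mathbf p=(0.1,0.2,0.7)$.

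**Table 1** Cell probabilities that satisfy (7) but are not attainable

| | $(-\infty,s]$ | $(s,t]$ | $(t,\infty)$ |
|---|---|---|---|
| Stratum 1 | 0.271 | 0.386 | 0.343 |
| Stratum 2 | 0.018 | 0.198 | 0.784 |
| Stratum 3 | 0.011 | 0.016 | 0.973 |

For three strata and three cells, the constraints (7) reduce to $p_a^3\le q_{ia}\le1-(1-p_a)^3$, and all of them hold. In addition, $F_1>F_2>F_3$ at both $s$ and $t$. However, the left side of (11) is $0.255$ and the right side is $0.251$. No ranking of i.i.d. units, or of exchangeable units satisfying (5), produces this table.

## 5 Conclusions and possible extensions

We have characterized the families of in-stratum distributions that ranking can produce. They form a convex set, and conditional positive correlation within exchangeable sets adds nothing to it. On a finite partition, the permutohedron of Frey and Ozturk is replaced by a polytope whose normal fan is the secondary fan of a product of simplices. The union of these polytopes over all parents has an exact semidefinite description.

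Several questions remain. The list $\Theta_{m,d}$ is indexed combinatorially rather than given by a closed formula, and the program (9) has $d^m$ variables, so a specialized algorithm would be valuable. Theorem 6 concerns the vector of in-stratum CDFs, and it makes no claim about the overall CDF or the population mean. Finally, Sect. 4 shows that stochastic ordering does not make the pointwise constraints sufficient. We do not know whether likelihood-ratio ordering does so when $m\ge3$.

## References

Ardila, F., Develin, M. (2009). Tropical hyperplane arrangements and oriented matroids. *Mathematische Zeitschrift, 262*, 795–816.

Border, K. C. (1991). Implementation of reduced form auctions: a geometric approach. *Econometrica, 59*, 1175–1187.

Cai, Y., Daskalakis, C., Weinberg, S. M. (2012). Optimal multi-dimensional mechanism design: reducing revenue to welfare maximization. arXiv:1207.5518.

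Dughmi, S. (2011). A truthful randomized mechanism for combinatorial public projects via convex optimization. arXiv:1103.0041.

Dughmi, S., Roughgarden, T., Yan, Q. (2011). From convex optimization to randomized mechanisms: toward optimal combinatorial auctions. arXiv:1103.0040.

Dümbgen, L., Zamanzade, E. (2020). Inference on a distribution function from ranked set samples. *Annals of the Institute of Statistical Mathematics, 72*, 157–185.

Frey, J., Ozturk, O. (2011). Constrained estimation using judgment post-stratification. *Annals of the Institute of Statistical Mathematics, 63*, 769–789.

Galashin, P., Nenashev, G., Postnikov, A. (2018). Trianguloids and triangulations of root polytopes. arXiv:1803.06239.

Gelfand, I. M., Kapranov, M. M., Zelevinsky, A. V. (1994). *Discriminants, resultants, and multidimensional determinants*. Boston: Birkhäuser.

Gopalan, P., Nisan, N., Roughgarden, T. (2015). Public projects, Boolean functions and the borders of Border's theorem. arXiv:1504.07687.

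Hirai, H., Murota, K. (2004). M-convex functions and tree metrics. *Japan Journal of Industrial and Applied Mathematics, 21*, 391–403.

Lasserre, J. B. (2009). Convexity in semialgebraic geometry and polynomial optimization. *SIAM Journal on Optimization, 19*, 1995–2014.

MacEachern, S. N., Stasny, E. A., Wolfe, D. A. (2004). Judgement post-stratification with imprecise rankings. *Biometrics, 60*, 207–215.

McIntyre, G. A. (1952). A method for unbiased selective sampling, using ranked sets. *Australian Journal of Agricultural Research, 3*, 385–390.

Ozturk, O. (2007). Statistical inference under a stochastic ordering constraint in ranked set sampling. *Journal of Nonparametric Statistics, 19*, 131–144.

Ridout, M. S., Cobby, J. M. (1987). Ranked set sampling with non-random selection of sets and errors in ranking. *Applied Statistics, 36*, 145–152.

Wang, X., Lim, J., Stokes, L. (2008). A nonparametric mean estimator for judgment poststratified data. *Biometrics, 64*, 355–363.
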